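\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{A drift function for the Kick-Kac teleportation process:\\
a short proof of geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the Kick-Kac teleportation sampler of Douc, Durmus, Enfroy
and Olsson, which targets a distribution $\pi$ on a general state space by
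combining a base kernel with a teleportation kernel. Their main convergence
theorem states that the sampler is geometrically ergodic. They prove it by
analyzing the successive teleportation times, and leave open how to build a
drift function for the sampler from those of the two kernels. We give such a
function in closed form and verify the drift inequality in a few lines. The
theorem follows in full generality. The proof is self-contained: it includes
Kac's formula, the invariance of the limit, and the passage from drift to
convergence.
\end{abstract}

\section{Introduction}

Consider the task of sampling from a probability measure $\pi$ on a measurable
space $(\E,\mathcal E)$, given a $\pi$-invariant Markov kernel $P$ that may mix
poorly on a region $\Cs$. The \emph{Kick-Kac teleportation} (KKT) \emph{process}
of Douc, Durmus, Enfroy and Olsson \cite{kkt} hands this region over to a second
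kernel $Q$. Its state is a pair $(y,z)$, made of the current position $y$ and the
last position $z$ occupied in $\Cs$. To move, it draws $y'\sim P(y,\cdot)$. If
$y'\notin\Cs$, the new state is $(y',z)$. Otherwise it \emph{teleports} to
$(z',z')$, where $z'\sim Q(z,\cdot)$. We write $R$ for the kernel of this chain.

The main convergence result on this process, \cite[Theorem~3.8]{kkt}, says that
$R$ is geometrically ergodic if $P$ has a drift function $V_P$ toward $\Cs$, if
$Q$ has a drift function $V_Q$ toward a small set $\D\subset\Cs$, and if an
aperiodicity condition holds. The set $\Cs$ need not be small. The difficulty is
that the two drifts act on different time scales: $V_Q$ decreases only at
teleportations, and each teleportation starts a new excursion of $P$. Right after
the theorem, it is posed as an open question how to combine $V_P$ and $V_Q$ into
a drift function for $R$ outside $\D\times\D$. We show that, for an explicit
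exponent $a\in(0,1]$, one may take
\begin{equation}\label{eq:intro}
V(y,z)=\bigl(\lambda^{-1}PV_P(y)\bigr)^{a}\,QV_Q(z)
\quad\text{outside }\D\times\D,\qquad V=1\quad\text{on }\D\times\D,
\end{equation}
where $\lambda$ is the common rate in the two drift conditions.

The closest earlier work is the original proof, which is the only one we know
of. It first determines the joint law of the successive teleportation times and
positions \cite[Lemma~B.1]{kkt}. It then shows that $\D\times\D$ is accessible by
means of a maximal irreducibility measure \cite[Lemma~B.2]{kkt}, bounds an
exponential moment of the return time to this set by summing over the number of
teleportations, and concludes with \cite[Theorem~11.4.2]{dmps}. We retain two of
its ingredients. One is the one-line minorization on $\D\times\D$. The other is
the use of Jensen's inequality to make the cost of an excursion no larger than
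the gain from a step of $Q$; in \cite{kkt} it is applied to moments of return
times, and here to $V_P$. Drift criteria for chains observed at state-dependent
or random times are developed in \cite{cf,zyl}, and a related extended chain is
shown to be geometrically ergodic in \cite{imc}. We do not use these results.

In this note, we
\begin{itemize}
\item answer the question of \cite{kkt} by verifying the drift inequality for
\eqref{eq:intro}, a computation that involves a single transition of $R$;
\item deduce \cite[Theorem~3.8]{kkt} without the strong Markov property,
irreducibility theory, moments of return times, splitting or renewal theory.
\end{itemize}
No result of \cite{kkt} and no ergodic theorem is used without proof.

\subsection*{Outline of the paper and the results}

Sections~\ref{sec:kac} and~\ref{sec:inv} identify the limiting distribution. They
give short proofs of two known facts, Kac's formula (Theorem~\ref{thm:kac}) and
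the invariance of the extended target (Proposition~\ref{prop:inv}).
Section~\ref{sec:geom} contains the new step (Lemma~\ref{lem:drift}) and the proof
of geometric ergodicity (Theorem~\ref{thm:main}). Appendix~\ref{app:notation}
fixes the notation, and Appendix~\ref{app:harris} proves the classical drift and
minorization criterion used at the end.

\section{Kac's formula}\label{sec:kac}

Fix a Markov kernel $P$ on $(\E,\mathcal E)$ and a set $\Cs\in\mathcal E$. Under
$\PP_x$, let $(X_k)_{k\ge0}$ be a Markov chain with kernel $P$ started at $x$, and
put $\sigma_\Cs:=\inf\{k\ge1:X_k\in\Cs\}$. Assumptions are numbered as in
\cite{kkt}.
\begin{itemize}
\item[\textsf{(A1)}] $\pi P=\pi$, and $\PP_x(\sigma_\Cs<\infty)>0$ for
$\pi$-almost every $x$.
\end{itemize}
We describe excursions through the killed kernel $Nf:=P(\one_{\Cs^c}f)$, whose
iterates are
\[
N^kf(x)=\PE_x\bigl[f(X_k)\one_{\{\sigma_\Cs>k\}}\bigr],\qquad k\ge0 .
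\]

\begin{theorem}[Kac's formula; see {\cite[Theorem~2.1 and Lemma~2.2]{kkt}}]
\label{thm:kac}
Under \textsf{(A1)}, $\PP_x(\sigma_\Cs<\infty)=1$ for $\pi$-almost every $x$, and
for all measurable $f\ge0$,
\begin{equation}\label{eq:kac}
\pi(f)=\sum_{k\ge0}\pi(\one_\Cs N^kf)
=\int_\Cs\pi(\rmd x)\,\PE_x\Biggl[\sum_{k=0}^{\sigma_\Cs-1}f(X_k)\Biggr].
\end{equation}
\end{theorem}

The proof starts from the usual last-exit decomposition, also used in
\cite{kkt} and \cite[Chapter~10]{mt}, written here in kernel form.

\begin{proof}
For bounded $f\ge0$, invariance gives $\pi(f)=\pi(\one_\Cs f)+\pi(Nf)$. Iterating,
\[
\pi(f)=\sum_{k=0}^{n-1}\pi(\one_\Cs N^kf)+\pi(N^nf).
\]
Hence the difference between $\pi$ and the series in \eqref{eq:kac} is a measure
$\tau$ with $0\le\tau\le\pi$ and $\tau(f)=\lim_n\pi(N^nf)$. It satisfies
$\tau N=\tau$, so that
\[
\int\tau(\rmd x)\,\PP_x(\sigma_\Cs<\infty)=\lim_n\tau(1-N^n1)=0 .
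\]
By \textsf{(A1)} the integrand is positive $\tau$-almost everywhere. Thus
$\tau=0$, which is \eqref{eq:kac}. Moreover,
$\int\pi(\rmd x)\,\PP_x(\sigma_\Cs=\infty)=\lim_n\pi(N^n1)=\tau(1)=0$.
\end{proof}

\section{The Kick-Kac teleportation process}

\subsection{The kernel and its invariant measure}\label{sec:inv}

Formula \eqref{eq:kac} forces $\pi(\Cs)>0$, so we may set
$\pi_\Cs:=\pi(\cdot\cap\Cs)/\pi(\Cs)$. Let $Q$ be a Markov kernel on $\Cs$.
\begin{itemize}
\item[\textsf{(A2)}] $\pi_\Cs Q=\pi_\Cs$.
\end{itemize}
The KKT kernel $R$ and the extended target $\check\pi$ are defined, for measurable
$h\ge0$ on $\E\times\Cs$, by
\begin{align}
Rh(y,z)&:=\int_{\Cs^c}P(y,\rmd y')\,h(y',z)
+P(y,\Cs)\int_\Cs Q(z,\rmd z')\,h(z',z'),\label{eq:R}\\
\check\pi(h)&:=\int_\Cs\pi(\rmd z)\,
\PE_z\Biggl[\sum_{k=0}^{\sigma_\Cs-1}h(X_k,z)\Biggr]
=\int_\Cs\pi(\rmd z)\sum_{k\ge0}N^kh_z(z),\label{eq:pi}
\end{align}
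where $h_z:=h(\cdot,z)$.

\begin{proposition}[{\cite[Proposition~3.2]{kkt}}]\label{prop:inv}
Under \textsf{(A1)} and \textsf{(A2)}, $\check\pi$ is a probability measure with
first marginal $\pi$, and $\check\pi R=\check\pi$.
\end{proposition}

\begin{proof}
The first marginal is $\pi$ by \eqref{eq:kac}. With $g(z):=h(z,z)$, definition
\eqref{eq:R} reads $(Rh)_z=Nh_z+Qg(z)\,P\one_\Cs$. Since
$N^kP\one_\Cs(z)=\PP_z(\sigma_\Cs=k+1)$, we get
\[
\check\pi(Rh)=\int_\Cs\pi(\rmd z)\sum_{k\ge1}N^kh_z(z)
+\int_\Cs\pi(\rmd z)\,\PP_z(\sigma_\Cs<\infty)\,Qg(z).
\]
By Theorem~\ref{thm:kac} and \textsf{(A2)}, the last integral equals
$\int_\Cs\pi(\rmd z)\,g(z)$, which is the term $k=0$ of \eqref{eq:pi}.
\end{proof}

\subsection{Geometric ergodicity}\label{sec:geom}

The two drift conditions below share their constants $\lambda\in(0,1)$ and $b>0$.
This is no restriction, as each condition survives an increase of $\lambda$ or
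$b$.
\begin{itemize}
\item[\textsf{(A3)}] Some measurable $V_P:\E\to[1,\infty)$, bounded on $\Cs$,
satisfies $PV_P\le\lambda V_P+b\one_\Cs$.
\item[\textsf{(A4)}] There is a measurable set $\D\subset\Cs$ such that:
\begin{itemize}
\item[(i)] for some $\epsilon>0$ and some probability measure $\nu$ on $\Cs$ with
$\nu(\D)>0$, we have $Q(z,\cdot)\ge\epsilon\nu$ for all $z\in\D$;
\item[(ii)] $\delta:=\inf_{y\in\D}P(y,\Cs)>0$;
\item[(iii)] some measurable $V_Q:\Cs\to[1,\infty)$, bounded on $\D$, satisfies
$QV_Q\le\lambda V_Q+b\one_\D$.
\end{itemize}
\end{itemize}
In \cite{kkt}, condition (i) also asks that $\D$ be accessible for $Q$. We will
not need to assume this.

\begin{theorem}[{\cite[Theorem~3.8]{kkt}}]\label{thm:main}
Under \textsf{(A1)}--\textsf{(A4)}, one can find $C>0$ and $\rho\in(0,1)$ such
that, for all probability measures $\mu$ on $\E\times\Cs$ and all $n\ge0$,
\[
\|\mu R^n-\check\pi\|_\TV\le
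C\rho^n\int_{\E\times\Cs}V_P(y)V_Q(z)\,\mu(\rmd(y,z)).
\]
\end{theorem}

To construct the drift function, set $\bar\D:=\D\times\D$ and
\[
M:=\sup_\Cs PV_P\in[1,\infty),\qquad
a:=\frac{\log(1/\lambda)}{\log(M/\lambda)}\in(0,1],\qquad
c:=M^a\sup_\D QV_Q\in[1,\infty).
\]
The exponent is chosen so that
\begin{equation}\label{eq:balance}
\kappa:=\lambda^a=M^a\lambda<1 .
\end{equation}
This identity balances the two kinds of moves. A step of $P$ from outside $\Cs$
shrinks $V_P^a$ by a factor $\lambda^a$ on average. A step of $Q$ from outside
$\D$ shrinks $V_Q$ by a factor $\lambda$, but comes with a new excursion, which
costs a factor of at most $M^a$. Now let
\[
G(y,z):=\bigl(PV_P(y)\bigr)^a\,QV_Q(z),\qquad
V:=\one_{\bar\D}+\kappa^{-1}G\,\one_{\bar\D^c},
\]
so that $V$ is the function \eqref{eq:intro}. Since $1\le PV_P\le(1+b)V_P$ and
$1\le QV_Q\le(1+b)V_Q$,
\begin{equation}\label{eq:size}
1\le V(y,z)\le\kappa^{-1}(1+b)^2\,V_P(y)^aV_Q(z).
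\end{equation}

\begin{lemma}\label{lem:drift}
Under \textsf{(A3)} and \textsf{(A4)}, $RV\le\kappa V+c\one_{\bar\D}$.
\end{lemma}

\begin{proof}
We bound $V$ at the two types of points that occur in \eqref{eq:R}. By the drift
conditions and \eqref{eq:balance},
\begin{align*}
V(y',z)&\le\kappa^{-1}\lambda^a\,V_P(y')^a\,QV_Q(z)=V_P(y')^a\,QV_Q(z)
&&\text{for }y'\notin\Cs,\\
V(z',z')&\le\kappa^{-1}M^a\lambda\,V_Q(z')=V_Q(z')
&&\text{for }z'\in\Cs\setminus\D .
\end{align*}
The second bound also holds for $z'\in\D$, where $V(z',z')=1$. Insert both bounds
in \eqref{eq:R}, then use $V_P\ge1$ and Jensen's inequality:
\begin{align*}
RV(y,z)&\le\Bigl(\int_{\Cs^c}P(y,\rmd y')\,V_P(y')^a+P(y,\Cs)\Bigr)QV_Q(z)\\
&\le P(V_P^a)(y)\,QV_Q(z)\le G(y,z).
\end{align*}
Finally, $G=\kappa V$ outside $\bar\D$, and $G\le c$ on $\bar\D$.
\end{proof}

What remains is the textbook drift and minorization criterion; see
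\cite[Chapters~15--16]{mt} or \cite[Theorem~1.1]{bax}. So that nothing is left to a
citation, we prove it in Appendix~\ref{app:harris}.

\begin{proposition}\label{prop:harris}
Let $K$ be a Markov kernel on a measurable space, with an invariant probability
measure $\varpi$. Suppose that
\[
KV\le\kappa V+c\one_\Ss,\qquad
K(x,\cdot)\ge\theta\eta\ \text{ for all }x\in\Ss,\qquad \eta(\Ss)>0,
\]
for a finite measurable function $V\ge1$, a measurable set $\Ss$, a probability
measure $\eta$ and constants $\kappa\in(0,1)$, $c\ge1$, $\theta\in(0,1]$. Then
there are $C_0>0$ and $\rho\in(0,1)$ such that
$\|\mu K^n-\varpi\|_V\le C_0\rho^n\mu(V)$ for all probability measures $\mu$ and
all $n\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta$ be the image of $\nu$ under $z\mapsto(z,z)$, so that
$\eta(\bar\D)=\nu(\D)>0$. Keeping only the second term of \eqref{eq:R} gives
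$R((y,z),\cdot)\ge\delta\epsilon\,\eta$ for $(y,z)\in\bar\D$. By
Proposition~\ref{prop:inv} and Lemma~\ref{lem:drift}, we may therefore apply
Proposition~\ref{prop:harris} with $K=R$, $\varpi=\check\pi$, $\Ss=\bar\D$ and
$\theta=\delta\epsilon$. This yields
\begin{equation}\label{eq:Vnorm}
\|\mu R^n-\check\pi\|_\TV\le\|\mu R^n-\check\pi\|_V\le C_0\rho^n\mu(V),
\end{equation}
and we conclude by \eqref{eq:size} and $V_P^a\le V_P$.
\end{proof}

\begin{remark}
The bound \eqref{eq:Vnorm} gives a little more than Theorem~\ref{thm:main}. It
covers unbounded test functions dominated by $V$, and it requires only
$V_P(y)^aV_Q(z)$ to be $\mu$-integrable. The constants are explicit, although we
have not tried to make them sharp.
\end{remark}

\appendix

\section{Notation}\label{app:notation}

For a kernel $K$, a measure $\mu$ and a function $f$, we write
$\mu(f):=\int f\,\rmd\mu$, $Kf(x):=\int K(x,\rmd x')f(x')$ and
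$\mu K(f):=\mu(Kf)$. The iterates of $K$ are $K^n$, with $K^0$ the identity.
Subsets carry the trace $\sigma$-field and products the product $\sigma$-field.
For a finite signed measure with Jordan decomposition $\xi=\xi^+-\xi^-$, we put
$\|\xi\|_V:=\xi^+(V)+\xi^-(V)$. The norm $\|\xi\|_\TV$ is the case $V\equiv1$.

\section{Proof of Proposition~\ref{prop:harris}}\label{app:harris}

We contract a weighted total variation norm. The method is due to Hairer and
Mattingly \cite{hm}, and we follow the version of Ca\~nizo and Mischler
\cite[Section~3]{cm}, which rests on two linear inequalities. The minorization in
these works is assumed on a large sublevel set of $V$. Ours holds only on $\Ss$,
so we first pass to an iterate of $K$.

Put $B:=c/(1-\kappa)$ and $p:=\theta\eta(\Ss)$. Fix $m\ge1$ with
$(4B+1)\kappa^m\le1/2$, and let $\alpha:=\theta p^m/B\in(0,1)$.

\medskip\noindent\emph{Step 1: drift and minorization for $K^m$.}
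Iterating the drift inequality gives, for $n\ge0$,
\begin{equation}\label{eq:iter}
1\le K^nV\le\kappa^nV+c\sum_{j=0}^{n-1}\kappa^jK^{n-1-j}\one_\Ss\le\kappa^nV+B .
\end{equation}
Since $K\one_\Ss\ge p\one_\Ss$, we have
$K^{m-1-j}\one_\Ss\le p^{-m}K^{m-1}\one_\Ss$ for $0\le j<m$. Thus \eqref{eq:iter}
with $n=m$ implies $1\le\kappa^mV+Bp^{-m}K^{m-1}\one_\Ss$. Consequently, for
every $x$,
\begin{equation}\label{eq:minor}
K^m(x,\cdot)\ge\theta K^{m-1}\one_\Ss(x)\,\eta
\ge\alpha\bigl(1-\kappa^mV(x)\bigr)\eta .
\end{equation}

\medskip\noindent\emph{Step 2: contraction.}
Let $\xi$ be a signed measure with total mass zero and $\|\xi\|_V<\infty$. Set
$t:=\alpha(\|\xi\|_\TV/2-\kappa^m\|\xi\|_V)$, which may be negative. By
\eqref{eq:minor}, the two measures $\xi^\pm K^m-t\eta$ are nonnegative. Each has
mass $\|\xi\|_\TV/2-t$, and their difference is $\xi K^m$. This gives the first
inequality below, and \eqref{eq:iter} gives the second:
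\begin{align*}
\|\xi K^m\|_\TV&\le(1-\alpha)\|\xi\|_\TV+2\alpha\kappa^m\|\xi\|_V,\\
\|\xi K^m\|_V&\le B\|\xi\|_\TV+\kappa^m\|\xi\|_V .
\end{align*}
With $\beta:=\alpha/(2B)$ and $\|\xi\|_*:=\|\xi\|_\TV+\beta\|\xi\|_V$, they combine
into
\begin{equation}\label{eq:contract}
\|\xi K^m\|_*\le(1-\alpha/2)\|\xi\|_\TV+\beta(4B+1)\kappa^m\|\xi\|_V
\le(1-\alpha/2)\|\xi\|_* .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
We have $\beta\|\xi\|_V\le\|\xi\|_*\le(1+\beta)\|\xi\|_V$, and \eqref{eq:iter} gives
$\|\xi K^r\|_V\le(1+B)\|\xi\|_V$ for all $r\ge0$. Applying \eqref{eq:contract}
$\lfloor n/m\rfloor$ times, we obtain
\[
\|\xi K^n\|_V\le2(1+\beta^{-1})(1+B)\,\rho^n\|\xi\|_V,\qquad
\rho:=(1-\alpha/2)^{1/m}.
\]
For $L>0$, invariance and \eqref{eq:iter} give
$\varpi(V\wedge L)\le\varpi((\kappa^nV+B)\wedge L)$. Letting $n\to\infty$ and then
$L\to\infty$ shows that $\varpi(V)\le B$. If $\mu(V)=\infty$, there is nothing to
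prove. Otherwise take $\xi=\mu-\varpi$, for which $\|\xi\|_V\le(1+B)\mu(V)$. The
claim follows with $C_0=2(1+\beta^{-1})(1+B)^2$. \qed

\end{document}
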